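# On the connectedness of the efficient set of a bicriteria problem with one linear and one linear fractional objective

Claude

*Autonomous unpublished manuscript*

## Introduction

This note concerns the simultaneous maximization of a linear function and a ratio of affine functions over a polyhedron $R$ on which the denominator is positive. Such a model arises when an amount, such as profit, is weighed against a rate, such as profit per unit of capital.

For compact $R$ the connectedness of the set $E$ of efficient points is classical; see [1, 6] for two criteria and [2, 8, 9] for related results with several criteria. Martein [5, Theorem 4.1] showed that, for the problem above, $E$ is connected even when $R$ is unbounded. Her proof, the only one of the full statement that we know, first studies the solvability and the optimal value of a parametric fractional program. It then identifies $E$ with a union of solution sets of that program, and follows these sets by primal and dual pivot operations.

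We give a short proof of Martein's theorem which needs no parametric program, pivoting, multipliers or set-valued maps. Two efficient points determine a polyhedron, and no recession direction of this polyhedron improves either objective. We may therefore work in a polytope, where a midpoint argument finishes the proof. The only result quoted is that a polyhedron is the sum of a polytope and a cone. In particular, the compact case is not assumed.

Discarding the cone is a familiar device in linear programming. A related reduction to a compact set, by level sets and induction on the dimension, is used by Hieu [4] for weakly efficient points of convex polynomial problems.

Section 2 contains the whole proof. Section 3 recovers the connection by finitely many segments which the algorithm of [5] provides, and section 4 gives two examples. We do not deal with the computation of $E$.

## 2. Connectedness of the set of efficient points

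Consider the problem

$$P:\quad \max\,(f_1(x),f_2(x)),\qquad x\in R=\{x\in\mathbb R^n: Ax\le b\},$$

where

$$f_1(x)=a^Tx,\qquad f_2(x)=\frac{c^Tx+c_0}{d^Tx+d_0}$$

and, as in [5], $d^Tx+d_0>0$ on $R$.

For $x,y\in R$ write $y\succeq x$ if $f_i(y)\ge f_i(x)$ for $i=1,2$, and say that $y$ *dominates* $x$ if, in addition, one inequality is strict. The set $E$ consists of the points of $R$ which are not dominated. Thus, for $\{i,j\}=\{1,2\}$,

$$x\in E,\quad y\in R,\quad f_i(y)>f_i(x)\quad\Longrightarrow\quad f_j(y)<f_j(x).\tag{2.1}$$

We need two standard facts.

**a)** *On a segment contained in $R$, each objective is constant or strictly monotone.* This is clear for $f_1$. For $f_2$ we have

$$f_2(x+tu)-f_2(x)=\frac{t}{d^T(x+tu)+d_0}\;\big(c-f_2(x)d\big)^Tu,\tag{2.2}$$

and the fraction has positive derivative in $t$ as long as $x$ and $x+tu$ lie in $R$.

**b)** *A nonempty polyhedron $S$ can be written as $S=Q+C$, where $Q$ is a polytope and $C$ is a polyhedral convex cone* [7, Corollary 7.1b]. Since $Q\subseteq S$ and $S+C=S$, we may replace $Q$ by the convex hull of $Q$ and any finite subset of $S$.

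**Theorem 2.1** (Martein [5]). *The set $E$ of efficient points of $P$ is connected, whether or not $R$ is bounded.*

**Proof.** It suffices to show that any two points $p,q\in E$ lie in a connected subset of $E$. Name them so that $f_2(q)\le f_2(p)$; then $f_1(p)\le f_1(q)$ by (2.1). Subtracting a constant from $f_2$ changes neither $E$ nor the form of $P$, so assume $f_2(q)=0$. The set

$$S=\{x\in R:\ f_1(x)\ge f_1(p),\ f_2(x)\ge f_2(q)\}=\{x\in R:\ a^Tx\ge a^Tp,\ c^Tx+c_0\ge0\}$$

is a polyhedron containing $p$ and $q$. As these two points are efficient,

$$f_2(x)\le f_2(p),\qquad f_1(x)\le f_1(q)\qquad\text{for all }x\in S.\tag{2.3}$$

By b), write $S=Q+C$ with $p,q\in Q$. We prove in three steps that $K=E\cap Q$ is connected.

**i)** *For every $x\in S$ there is $z\in K$ with $z\succeq x$.*

Let $u\in C$. The halfline $q+tu$, $t\ge0$, lies in $S$, where $a^Tx$, $c^Tx$ and $d^Tx$ are bounded below. Hence $a^Tu$, $c^Tu$ and $d^Tu$ are nonnegative. Since $f_2(q)=0$, this gives $q+u\succeq q$, and the efficiency of $q$ forces $a^Tu=c^Tu=0$.

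So adding $u$ to a point $y\in Q$ changes neither $f_1$ nor the nonnegative numerator of $f_2$, and does not decrease the denominator. Therefore $y\succeq y+u$, and

$$\text{for every }x\in S\text{ there is }y\in Q\text{ with }y\succeq x.\tag{2.4}$$

Given $x\in S$, let $z$ maximize $f_1+f_2$ on the nonempty compact set $\{y\in Q:y\succeq x\}$. A point dominating $z$ would lie in $S$, and by (2.4) it could be taken in $Q$, contrary to the choice of $z$. Hence $z\in K$.

**ii)** *$K$ is closed, hence compact.*

Let $x^k\in K$ converge to $x\in Q$, and suppose that $y\in R$ dominates $x$. Assume $f_1(y)>f_1(x)$ and $f_2(y)\ge f_2(x)$; in the other case exchange $f_1$ with $f_2$ and $p$ with $q$.

Take $z=y+\varepsilon(p-y)$ with $0<\varepsilon<1$ so small that $f_1(z)>f_1(x)$. For large $k$ we have $f_1(z)>f_1(x^k)$, so (2.1) and (2.3) give

$$f_2(z)<f_2(x^k)\le f_2(p).$$

By a), $f_2$ is then strictly increasing from $y$ to $p$. Letting $k\to\infty$, we obtain $f_2(y)<f_2(z)\le f_2(x)$, a contradiction.

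**iii)** *$K$ is connected.*

Otherwise $K$ is the disjoint union of two nonempty compact sets $K'$ and $K''$. Choose $x\in K'$ and $y\in K''$ minimizing $|f_1(x)-f_1(y)|$. By symmetry assume $f_1(x)\le f_1(y)$.

If $f_1(x)=f_1(y)$, then $f_2(x)=f_2(y)$ by (2.1), and both objectives are constant on $[x,y]$ by a). This segment therefore lies in $K$ and meets both $K'$ and $K''$, which is impossible.

If $f_1(x)<f_1(y)$, then $f_2(y)<f_2(x)$ by (2.1). By i) there is $z\in K$ with $z\succeq (x+y)/2$, and a) gives $f_1(z)>f_1(x)$ and $f_2(z)>f_2(y)$. Applying (2.1) to the last inequality, we get

$$f_1(x)<f_1(z)<f_1(y).$$

Whether $z$ belongs to $K'$ or to $K''$, this contradicts the choice of $x$ and $y$. ∎

**Remark 2.1.** The linearity of $f_1$ is needed only for (2.4). The rest of the proof works equally for two ratios, and amounts to a direct proof of the known compact case [1, 6]. Maximizing the sum of the objectives, as in i), is the usual way of producing an efficient point. For two ratios (2.4) can fail, since $E$ can then be disconnected [5, section 6].

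**Remark 2.2.** A parametric description of $E$, which precedes connectedness in [5], now follows from it. The set $I=f_1(E)$ is an interval. If $\alpha=f_1(\bar x)$ with $\bar x\in E$, then by (2.1) the optimal solutions of

$$P_\alpha:\quad \max f_2(x),\qquad x\in R,\quad f_1(x)\ge\alpha$$

are exactly the points of $R$ with the same objective values as $\bar x$. Hence $E$ is the union of the solution sets of $P_\alpha$, $\alpha\in I$.

## 3. Joining efficient points by segments

For a set $J$ of row indices of $A$, let $E_J$ be the set of efficient points whose active constraints are exactly those in $J$. Part i) below is known: it is stated in [3, Remark 3.3], and a finite decomposition of $E$ already appears in [1]. We include a proof for completeness.

**Theorem 3.1.** *For problem $P$:*

i) *each set $E_J$ is convex;*

ii) *any two points of $E$ are joined in $E$ by a path made of finitely many segments.*

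**Proof.** i) Let $x,y\in E_J$ and $z\in[x,y]$. The constraints active at $z$ are exactly those in $J$. Suppose that $z+u\in R$ dominates $z$. By (2.2), the numbers $a^Tu$ and $(c-f_2(z)d)^Tu$ are nonnegative and not both zero. Since $f_2(z)$ lies between $f_2(x)$ and $f_2(y)$, one of the endpoints, say $x$, satisfies

$$(c-f_2(x)d)^Tu\ \ge\ (c-f_2(z)d)^Tu.$$

We have $(Au)_j\le0$ for $j\in J$, and the other constraints are slack at $x$. So $x+tu\in R$ for small $t>0$. By (2.2) this point dominates $x$, a contradiction.

ii) Given $p,q\in E$, take $Q$ and $K$ as in the proof of theorem 2.1. Being closed, $K$ is the union of the closures of the nonempty sets $E_J\cap Q$. These are finitely many compact convex sets. Since $K$ is connected, any two of them are linked by a chain in which consecutive sets meet. Take such a chain from a set containing $p$ to a set containing $q$, and choose a point in the intersection of each consecutive pair. Together with $p$ and $q$, these points are the vertices of the required path. ∎

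## 4. Numerical examples

**Example 4.1.** We carry out the construction on the problem of [5, Example 2.1]:

$$f_1(x)=-x_1+x_2,\qquad f_2(x)=\frac{x_1-2}{x_2+1},\qquad R=\{x\in\mathbb R^2:\ x_1-2x_2\le4,\ x\ge0\}.$$

Here $E$ consists of the segment $[v,p]$, where $v=(3,0)$ and $p=(4,0)$, and of the halfline $v+t(1,1)$, $t\ge0$. For $q=(4,1)$ we find

$$f_2(x)-f_2(q)=\frac{x_1-x_2-3}{x_2+1},\qquad S=\{x:\ 3\le x_1-x_2\le4,\ x_2\ge0\}.$$

Both $S$ and $E\cap S$ are unbounded, so passing to $S$ does not by itself give compactness. The cone $C$ is generated by $(1,1)$. Along this direction $f_1$ and the new numerator are constant, while the denominator grows. Taking for $Q$ the triangle with vertices $p,v,q$, we obtain $K=[p,v]\cup[v,q]$.

**Example 4.2.** Let $R=[0,+\infty)$, $f_1(x)=x$ and $f_2(x)=1/(x+1)$. Then $E=R$, and $P_\alpha$ has an optimal solution for every real $\alpha$. The construction in [5] starts from the largest such $\alpha$, which does not exist here. The proof of theorem 2.1 starts from two arbitrary efficient points, so this case needs no separate treatment.
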